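# The exponent 1/4 in von Neumann's inequality for several orbits of a nonexpansive mapping, and the stability of ergodic-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study signed linear combinations of the first $n$ iterates of $m$ points under a nonexpansive mapping of a Hilbert space that has a fixed point. We prove that von Neumann's inequality holds for them with the factor $3n^{1/4}$, for every $m$, and that the exponent $1/4$ is optimal when $m\geqslant\sqrt n$. For a single orbit we show that the factor is at least $cn^{1/5}$; the exact exponent in that case is left open. As an application, the monotonicity of the coefficients in the ergodic-type method of Wen, Chen and Lu cannot be dropped. Coefficients that decrease from index $N$ on, and give convergence for the powers of every linear nonexpansive mapping, can multiply the error by $cN^{1/5}$ per step for a nonlinear one. For a version of the method with separate coefficients on at least $\sqrt N$ branches, the worst growth rate is $N^{1/4+o(1)}$.

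*Keywords:* Nonexpansive mapping, ergodic-type iteration, von Neumann's inequality, split variational inclusion, rank-metric code.

*2020 MSC:* 47H09, 47H25, 47A30, 47J26.

## 1. Introduction

Throughout, $H$, $H_1$ and $H_2$ are real Hilbert spaces. A mapping $S:H\to H$ is nonexpansive if $\|Sx-Sy\|\leqslant\|x-y\|$ for all $x,y$, and $\mathrm{Fix}(S)$ is its set of fixed points. For a maximal monotone operator $B$, we write $J_\lambda^B=(I+\lambda B)^{-1}$.

Let $B$ be maximal monotone on $H_1$, let $B_1,\dots,B_m$ be maximal monotone on $H_2$, and let $A_j:H_1\to H_2$ be bounded and linear. The associated system of split variational inclusions is

$$0\in Bx,\qquad 0\in B_j(A_jx),\quad j=1,\dots,m. \tag{1.1}$$

In 1997, Shimizu and Takahashi [13] obtained strong convergence to a fixed point of $S$ by anchoring the Cesàro means of its iterates. In 2017, Wen, Chen and Lu [16] used variable coefficients in place of the mean and included the constraints (1.1). With constant weights $\beta_j>0$, $\sum_{j=0}^m\beta_j=1$, their method is

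$$\begin{cases}
u_{n,0}=x_n,\quad u_{n,j}=J_\lambda^B\big[x_n-\epsilon A_j^*(I-J_\lambda^{B_j})A_jx_n\big],\quad j=1,\dots,m,\\
y_n=\sum_{j=0}^m\beta_ju_{n,j},\\
x_{n+1}=\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)S_iy_n,
\end{cases}\tag{1.2}$$

where $f$ is a contraction and the $S_i$ are nonexpansive. They assume that $\{\alpha_n\}$ is strictly decreasing and also that $\sum|\alpha_{n-1}-\alpha_n|<\infty$. If only the second assumption is kept, the weights $\alpha_{i-1}-\alpha_i$ may change sign. We examine this in the ergodic case $S_i=S^i$. We also introduce a version in which every branch has its own coefficients:

$$x_{n+1}=\sum_{j=0}^m\beta_j\Big[\alpha_{n,j}f(x_n)+\sum_{i=1}^n(\alpha_{i-1,j}-\alpha_{i,j})S^iu_{n,j}\Big].\tag{1.3}$$

For linear $S$ and $\alpha_{i,j}=\alpha_i$, the two schemes coincide.

In the linear theory, signed weights are controlled by von Neumann's inequality [11]. For a real polynomial $P(z)=\sum c_iz^i$ and any mapping $S$, put $P(S)u=\sum c_iS^iu$. Let $K(n,m)$ be the least constant for which

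$$\Big\|\sum_{a=1}^m\beta_aP_a(S)u_a\Big\|\leqslant K(n,m)\,\max_{|z|=1}\Big(\sum_{a=1}^m\beta_a|P_a(z)|^2\Big)^{1/2}\max_a\|u_a\|\tag{1.4}$$

holds for all $H$, all nonexpansive $S$ with $S0=0$, all $u_a\in H$, all $\beta_a\geqslant0$ with sum $1$, and all real polynomials $P_a$ of degree less than $n$. This constant is nondecreasing in $n$ and $m$, and $1\leqslant K(n,m)\leqslant\sqrt n$ by the Cauchy–Schwarz inequality. For linear $S$, (1.4) holds with constant $1$, by Sz.-Nagy's unitary dilation [14].

Peller [12] proved von Neumann's inequality with a logarithmic factor for power-bounded linear operators on Hilbert space. Müller and Tomilov [10] quantified its failure for linear shifts on $\ell_p^n$. Signed ergodic averages of linear operators are treated in [6, 7]. For nonlinear mappings, the ergodic theorems of Baillon [2], Brézis and Browder [3] and Bruck [4] concern Cesàro means and strongly regular summation methods. We know of no published bound for $K(n,m)$ beyond the trivial ones.

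Our purpose is to prove that, with absolute constants $c,C>0$,

$$K(n,m)\leqslant3n^{1/4},\qquad K(n,m)\geqslant n^{1/4}e^{-C(\log n)^{3/4}}\ \ (m\geqslant\sqrt n),\qquad K(n,1)\geqslant cn^{1/5}.$$

The first two bounds determine the exponent for many orbits. We do not determine it for one orbit. We then show that these constants measure the instability of (1.2) and (1.3).

Following inner products along the diagonals of an orbit's Gram matrix is an idea from nonlinear ergodic theory [2–4]. Our examples use the rank-metric codes of Delsarte [5] and Gabidulin [9], quadratic phase sequences as in Alltop [1], and a variant of the Erdős–Turán parabola [8].

## 2. Preliminaries

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Put $\mathrm e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. For finitely supported $g:\mathbb Z\to\mathbb C$, let $\hat g(\theta)=\sum_ig(i)\mathrm e(i\theta)$. The norm of $L^s[0,1]$ is $\|\cdot\|_s$.

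For an integer $T\geqslant1$, let $\tau_T(i)=\max\{0,1-|i|/T\}$. Then

$$\hat\tau_T\geqslant0,\qquad \sum_i\tau_T(i)=T,\qquad\sum_h\tau_T(i-hT)=1 .$$

We use Schur's theorem that the entrywise product of positive semidefinite kernels is positive semidefinite. The *increments* of a family of sequences $(w_i^a)_i$ in a Hilbert space are the numbers

$$\langle w^a_{i+1},w^b_{j+1}\rangle-\langle w^a_i,w^b_j\rangle .$$

They add under orthogonal direct sums. If $\langle w_i^a,w_j^b\rangle=\sum_u\psi(u)g(i-u)h(j-u)$, the increment equals

$$\sum_u\big(\psi(u+1)-\psi(u)\big)g(i-u)h(j-u).\tag{2.1}$$

**Lemma 2.1** (Kirszbraun–Valentine [15]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.2** ([16, Theorem 3.1 and its proof]). *Let $f$ be a $\rho$-contraction, $0<\lambda<1$ and $0<\epsilon<1/\max_j\|A_j\|^2$. Suppose that the set $\Omega$ of solutions of (1.1) fixed by all the nonexpansive mappings $S_i$ is nonempty. Then the maps $x_n\mapsto u_{n,j}$ are nonexpansive and fix $\Omega$ pointwise. If, moreover, $1=\alpha_0>\alpha_1>\cdots$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then (1.2) converges strongly to a point of $\Omega$.*

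The next lemma reduces both lower bounds to the construction of sequences with almost nonnegative increments.

**Lemma 2.3.** *Let $N\geqslant2$, and let $w_i^a$ $(1\leqslant a\leqslant m,\ i\in\mathbb Z)$ be unit vectors all of whose increments are at least $-1/N$. Suppose that, for some unit vector $e$, the functions $g_a(i)=\langle w_i^a,e\rangle$ are supported in a common interval of $N$ integers and are not all zero. Then*

$$K(3N,m)\geqslant c\,\frac{\|F\|_2^3}{\|F\|_4^2},\qquad\text{where }F=\Big(\frac1m\sum_a|\hat g_a|^2\Big)^{1/2}.$$

*Proof.* After a translation of the indices, the interval is $[0,N)$. Put $\varrho=(1-1/N)^{1/2}$, so that $\varrho^N\geqslant1/2$. With new orthonormal vectors $e_i^a$, define

$$x_i^a=\varrho^i(w^a_{i-N}\oplus e_i^a)/\sqrt2,\qquad i\geqslant0 .$$

For $(a,i)\ne(b,j)$, let $s=\langle w^a_{i-N},w^b_{j-N}\rangle$ and $s'=\langle w^a_{i+1-N},w^b_{j+1-N}\rangle$. Since $s-\varrho^2s'=s-s'+s'/N\leqslant2/N$, we have

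$$\|x_i^a-x_j^b\|^2-\|x_{i+1}^a-x_{j+1}^b\|^2=\frac{\varrho^{2i}+\varrho^{2j}}N-\varrho^{i+j}(s-\varrho^2s')\geqslant0 .$$

Also $\|x_i^a\|=\varrho^i$. By Lemma 2.1, there is a nonexpansive $S$ with $S0=0$ and $Sx_i^a=x_{i+1}^a$.

Let $V(i)=\varrho^{-i}$ on $[0,N]$, let $V$ vanish outside $(-N,2N)$, and interpolate linearly in between. Then $|V|\leqslant2$ and $|V(i+1)-V(i)|\leqslant2/N$. The Cauchy–Schwarz inequality with the weight $1+N^2|1-\mathrm e(\theta)|^2$, together with Parseval's identity, gives $\|\hat V\|_1\leqslant C$.

Put $h_a=\hat g_a/F$ almost everywhere. The Fourier coefficients $\gamma_a(i)$ of $h_a$ are real, so

$$P_a(z)=\sum_iV(i)\gamma_a(i)z^{i+N}$$

is a real polynomial of degree less than $3N$. On the unit circle $|P_a|=|\hat V*h_a|$. As $m^{-1}\sum_a|h_a|^2=1$, Minkowski's inequality gives $(m^{-1}\sum_a|P_a|^2)^{1/2}\leqslant C$. Finally,

$$\Big\langle\frac1m\sum_aP_a(S)x_0^a,e\Big\rangle=\frac{\varrho^N}{\sqrt2\,m}\sum_{a,i}\gamma_a(i)g_a(i)=\frac{\varrho^N}{\sqrt2}\|F\|_1,$$

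and $\|F\|_1\geqslant\|F\|_2^3/\|F\|_4^2$ by Hölder's inequality. □

## 3. Main results

The upper bound holds even with the $L^4$ norm in place of the maximum.

**Theorem 3.1.** *Let $S$, $u_a$, $\beta_a$ and $P_a$ be as in (1.4), and put $F(\theta)=(\sum_a\beta_a|P_a(\mathrm e(\theta))|^2)^{1/2}$. Then*

$$\Big\|\sum_a\beta_aP_a(S)u_a\Big\|\leqslant3n^{1/4}\|F\|_4\max_a\|u_a\| .$$

*In particular, $K(n,m)\leqslant3n^{1/4}$ for all $n$ and $m$.*

*Proof.* By scaling, we may assume $\max_a\|u_a\|=1$. Put $x_i^a=S^iu_a$ and $\eta_i^a=(3-\|x_i^a\|^2)/2$. Each sequence $(\eta_i^a)_i$ is nondecreasing and lies in $[1,3/2]$. The kernel

$$G_{ab}(i,j)=\langle x_i^a,x_j^b\rangle+\eta_i^a\eta_j^b$$

on pairs $(a,i)$ is positive semidefinite, and $0\leqslant G\leqslant9/4$.

By polarization and nonexpansiveness, the increment of the first term is at least $-(\eta^a_{i+1}-\eta^a_i)-(\eta^b_{j+1}-\eta^b_j)$. Since $\eta\geqslant1$, the second term compensates for this. Thus

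$$\Delta_{ab}(i,j):=G_{ab}(i+1,j+1)-G_{ab}(i,j)\geqslant0 .$$

Hence the limits $\gamma_{ab}(d)=\lim_iG_{ab}(i,i+d)\in[0,9/4]$ exist, and

$$\sum_{|i-j|<n}\Delta_{ab}(i,j)\leqslant\tfrac94\cdot2n.\tag{3.1}$$

Let $c_{a,i}$ be the coefficients of $P_a$, extended by zero to $i\in\mathbb Z$. Define

$$\Lambda_{ab}(i,j)=\sum_{t\geqslant0}c_{a,i-t}c_{b,j-t},\qquad \Lambda'_{ab}(i,j)=\Lambda_{ab}(i-1,j-1),\qquad r_{ab}(d)=\sum_sc_{a,s}c_{b,s+d}.$$

Both $\Lambda$ and $\Lambda'$ are positive semidefinite, and their difference is $c_{a,i}c_{b,j}$. The kernel $\Lambda$ vanishes if $|i-j|\geqslant n$ or $\min\{i,j\}<0$, and $\Lambda_{ab}(i,i+d)=r_{ab}(d)$ for large $i$.

Write $\mathbb E$ for summation over $a,b$ with the weights $\beta_a\beta_b$. Summation by parts on each diagonal gives, for the entrywise powers $\nu=1,2$,

$$\mathbb E\sum_{i,j\geqslant0}(\Lambda^\nu-\Lambda'^{\,\nu})G=\mathbb E\sum_{|d|<n}r(d)^\nu\gamma(d)-\mathbb E\sum_{i,j\geqslant0}\Lambda^\nu\Delta.\tag{3.2}$$

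By Parseval's identity, $\mathbb E\sum_dr(d)^2=\|F\|_4^4$.

For $\nu=2$, the left side of (3.2) is the quadratic form of the entrywise product $(\Lambda+\Lambda')G$ at the vector $(\beta_ac_{a,i})$. By Schur's theorem it is nonnegative. Therefore

$$\mathbb E\sum_{i,j}\Lambda^2\Delta\leqslant\tfrac94\|F\|_4^4.\tag{3.3}$$

For $\nu=1$, the left side of (3.2) is at least $\|\sum_a\beta_aP_a(S)u_a\|^2$. By the Cauchy–Schwarz inequality, (3.1) and (3.3), each term on the right has modulus at most $\frac94\sqrt{2n}\,\|F\|_4^2$. Since $\frac92\sqrt2<9$, the theorem follows. □

**Theorem 3.2.** *If $n\geqslant2$ and $m\geqslant\sqrt n$, then*

$$K(n,m)\geqslant n^{1/4}\exp\big(-C(\log n)^{3/4}\big).$$

*Proof.* We build the sequences of Lemma 2.3 in layers. In each layer, correlations between different sequences rise quickly and decay slowly. The rise in the next layer cancels that decay.

*Step 1. Digit sets.* Let $L\geqslant2$ be an integer and $D=L^2$. Choose a prime $Q\in[2^L,2^{L+1}]$, and let $\mathbb F$ be the field with $k=Q^D$ elements. The index $a=(a_0,\dots,a_{L-1})$ ranges over $\mathbb F^L$, which has $m_0=k^L$ elements. Following [5, 9], put

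$$U_a=\Big\{\Big(t,\sum_{s=0}^{L-1}a_st^{Q^s}\Big):t\in\mathbb F\Big\}.$$

This is an $\mathbb F_Q$-subspace of $\mathbb F^2\cong\mathbb F_Q^{2D}$ with $k$ elements. Counting the roots of a nonzero polynomial gives $|U_a\cap U_b|\leqslant Q^{L-1}$ for $a\ne b$.

Represent coordinates by $0,\dots,Q-1$, and read each vector of $U_a$ as an integer in base $2Q$. We obtain a set $\mathcal D_a\subset[0,M)$ with $k$ elements, where $M=(2Q)^{2D}=4^Dk^2$. Expansions in base $2Q$ with digits in $(-Q,Q)$ are unique, and a vector of $\mathbb F_Q^{2D}$ has at most $4^D$ lifts with such digits. Hence

$$|(\mathcal D_a-\mathcal D_a)\cap(\mathcal D_b-\mathcal D_b)|\leqslant4^D|U_a\cap U_b|\qquad\text{for all }a,b.\tag{3.4}$$

Let $\phi_a(x)=|\mathcal D_a\cap(\mathcal D_a+x)|/k$. This function is even, takes values in $[0,1]$, and satisfies $\hat\phi_a\geqslant0$. By (3.4),

$$\max(\phi_a*\phi_b)=\sum_x\phi_a(x)\phi_b(x)\leqslant\kappa:=4^DQ^L\qquad(a\ne b).\tag{3.5}$$

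*Step 2. An inequality between consecutive scales.* Put $T_\ell=(4M)^\ell$. For $0\leqslant\ell\leqslant L$, define

$$E_{\ell,a}=\Big\{s+\sum_{h=\ell}^{L-1}d_hT_h:\ 0\leqslant s<T_\ell,\ d_h\in\mathcal D_a\Big\},\qquad\Phi_{\ell,a}(x)=\frac{|E_{\ell,a}\cap(E_{\ell,a}+x)|}{|E_{\ell,a}|}.$$

Let $\phi^{(h)}$ denote the function that equals $\phi(x)$ at $xT_h$ and vanishes off $T_h\mathbb Z$. The representations in $E_{\ell,a}$ are unique, so

$$\Phi_{\ell,a}=\tau_{T_\ell}*\phi_a^{(\ell)}*\cdots*\phi_a^{(L-1)} .$$

We claim that, for $a\ne b$, $\ell<L$ and all $i,j\in\mathbb Z$,

$$\frac1{T_\ell}\sum_{u=1}^{MT_\ell}\Phi_{\ell,a}(i-u)\Phi_{\ell,b}(j-u)\leqslant4\kappa\,\Phi_{\ell+1,a}(i)\Phi_{\ell+1,b}(j).\tag{3.6}$$

Indeed, $\chi_a=\tau_{T_\ell}*\phi_a^{(\ell)}$ is even, nonnegative and supported in $|x|<MT_\ell$. By (3.5) and the identities for $\tau_T$,

$$\chi_a*\chi_b=\tau_{T_\ell}*\tau_{T_\ell}*(\phi_a*\phi_b)^{(\ell)}\leqslant\kappa T_\ell .$$

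Thus $T_\ell^{-1}\sum_{u=1}^{MT_\ell}\chi_a(i-u)\chi_b(j-u)$ is at most $\kappa$, and it vanishes unless $|i|,|j|<T_{\ell+1}/2$. It is therefore at most $4\kappa\,\tau_{T_{\ell+1}}(i)\tau_{T_{\ell+1}}(j)$. Convolve this inequality in $i$ with $\phi_a^{(\ell+1)}*\cdots*\phi_a^{(L-1)}$, and in $j$ with the corresponding function for $b$. This proves (3.6).

*Step 3. The sequences.* Fix $\ell$ and $u$. In a separate copy $X_a$ of $\ell^2(\mathbb Z)$ for each $a$, let $\xi_i^a$ be the normalized indicator of $E_{\ell,a}+i$. In $\mathbb R\oplus\bigoplus_aX_a$, define the unit vectors

$$v_i^a(\ell,u)=\Phi_{\ell,a}(i-u)\oplus\big(\xi_i^a-\Phi_{\ell,a}(i-u)\xi_u^a\big).$$

They satisfy

$$\langle v_i^a(\ell,u),v_j^b(\ell,u)\rangle=\begin{cases}\Phi_{\ell,a}(i-j),&a=b,\\ \Phi_{\ell,a}(i-u)\Phi_{\ell,b}(j-u),&a\ne b.\end{cases}$$

Put $\omega_\ell=(16\kappa)^\ell/T_\ell$, so that $\omega_{\ell+1}=4\kappa\omega_\ell/M$. Define

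$$\psi_\ell(u)=\omega_\ell\Big(1-\frac{u-1}{MT_\ell}\Big)\quad\text{for }1\leqslant u\leqslant MT_\ell,$$

and $\psi_\ell(u)=0$ otherwise. The total mass $Z_0=\sum_{\ell<L}\sum_u\psi_\ell(u)$ is at most $Z:=M(16\kappa)^L$. Hence

$$w_i^a=Z^{-1/2}\Big(\sqrt{Z-Z_0}\ \oplus\bigoplus_{0\leqslant\ell<L}\ \bigoplus_{u}\sqrt{\psi_\ell(u)}\,v_i^a(\ell,u)\Big)$$

are unit vectors.

For $a=b$, their increments vanish. For $a\ne b$, (2.1) and (3.6) show that layer $\ell$ contributes at least

$$Z^{-1}\big[\omega_\ell\Phi_{\ell,a}(i)\Phi_{\ell,b}(j)-\omega_{\ell+1}\Phi_{\ell+1,a}(i)\Phi_{\ell+1,b}(j)\big].$$

The sum over $\ell$ telescopes, so every increment is at least $-\omega_L/Z=-1/(MT_L)$. The $\mathbb R$-coordinate of $w_i^a$ in the summand $(\ell,u)=(0,1)$ is $Z^{-1/2}\Phi_{0,a}(i-1)$. Lemma 2.3 with $N=2T_L$ gives

$$K(6T_L,m_0)\geqslant cZ^{-1/2}\frac{\|F_0\|_2^3}{\|F_0\|_4^2},\qquad F_0=\Big(\frac1{m_0}\sum_a|\hat\Phi_{0,a}|^2\Big)^{1/2}.\tag{3.7}$$

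*Step 4. The two norms.* The function $\Phi_{0,a}$ has sum $m_0$. By (3.4), its support has at most $4^{DL}m_0$ points. Hence $\|F_0\|_2^2\geqslant4^{-DL}m_0$.

The function $\Phi_{0,a}*\Phi_{0,b}$ has sum $m_0^2$ and is bounded by $m_0$. For $a\neq b$, it is bounded by $\kappa^L$. This follows from (3.5), because $\phi_a*\phi_b$ is supported in $|x|<2M$ and expansions in base $4M$ with such digits are unique. Therefore

$$\|F_0\|_4^4=\frac1{m_0^2}\sum_{a,b}\sum_x(\Phi_{0,a}*\Phi_{0,b})(x)^2\leqslant m_0^2(1+\kappa^L).$$

The logarithms of $Z$, $\kappa^L$ and $4^{DL}$ are $O(L^3)$, and $T_L=4^{(D+1)L}m_0^2$. Writing $n_L=6T_L$, we conclude from (3.7) that

$$K(n_L,m_0)\geqslant n_L^{1/4}e^{-CL^3},\qquad m_0\leqslant\sqrt{n_L},\qquad \log n_L=2L^4\log2+O(L^3).$$

For large $n$, take the largest $L$ with $n_L\leqslant n$. Then $\log(n/n_L)=O(L^3)$, and the theorem follows from the monotonicity of $K$. Small $n$ are covered by enlarging $C$. □

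For one orbit, we place many short sequences in disjoint time windows.

**Theorem 3.3.** *For all $n\geqslant1$, $K(n,1)\geqslant cn^{1/5}$.*

*Proof.* Let $q$ be an odd prime, and choose a prime $r\in[q^2,2q^2]$.

*Step 1. The windows.* Put

$$\mathcal A=\{(yx^2\bmod q)+qx+q^2y:\ 0\leqslant x<q,\ 1\leqslant y<q\}\subset[0,q^3).$$

Then $|\mathcal A|=q(q-1)$. An interval of $q^2$ integers involves at most two values of $y$, so it contains at most $2q$ points of $\mathcal A$.

For each $d\ne0$, such an interval contains at most $16$ points of $\mathcal A\cap(\mathcal A-d)$. To see this, note that $d$ has at most four representations $d_0+qd_1+q^2d_2$ with $|d_s|<q$. For each of them and each $y$, the congruence

$$(y+d_2)(x+d_1)^2-yx^2\equiv d_0\pmod q$$

has at most two solutions $x$. It is quadratic if $d_2\ne0$, linear if $d_2=0\ne d_1$, and impossible otherwise.

The *windows* are the intervals $[6ra,6r(a+1))$, $a\in\mathcal A$. Let $\Gamma(i,j)=1$ if $i$ and $j$ lie in two different windows, and $\Gamma(i,j)=0$ otherwise.

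*Step 2. A compensating sequence.* For $s\in\mathbb Z$, the vector

$$\Big((2q)^{-1/2}\big(1-(u-1)/q^2\big)^{1/2}\,1_{\mathcal A}(s-u)\Big)_{1\leqslant u\leqslant q^2}$$

has norm at most $1$. Complete it to a unit vector $h_s$, using a new coordinate for each $s$. By (2.1) and Step 1, the increment of $(h_s)$ at $(s,t)$ is at least $(2q)^{-1}1_{\mathcal A}(s)1_{\mathcal A}(t)-8q^{-3}$ if $s\neq t$. It is zero if $s=t$.

Define unit vectors $v_i=(6r)^{-1/2}\bigoplus_{t=0}^{6r-1}h_{\lfloor(i+t)/(6r)\rfloor}$. By telescoping, their increment at $(i,j)$ is $1/(6r)$ times that of $(h_s)$ at $(\lfloor i/(6r)\rfloor,\lfloor j/(6r)\rfloor)$. It is therefore at least

$$\frac1{12}\Big(\frac{\Gamma(i,j)}{qr}-\frac{16}{rq^3}\Big).\tag{3.8}$$

*Step 3. An oscillating sequence.* For integers $\nu\not\equiv0\pmod r$ and $t_1,\dots,t_s$ $(s\geqslant1)$, and real $\theta$, we have

$$\Big|\sum_t\tau_r(t-t_1)\cdots\tau_r(t-t_s)\,\mathrm e(\nu t^2/r+\theta t)\Big|\leqslant\sqrt r.\tag{3.9}$$

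For $s=1$, expand $\mathrm e(\nu t^2/r)$ in the characters modulo $r$. Its coefficients are normalized Gauss sums of modulus $r^{-1/2}$, while $\hat\tau_r\geqslant0$ and $\sum_{h=0}^{r-1}\hat\tau_r(\theta+h/r)=r$. The general case follows because $\tau_r(t)=\int_0^1\hat\tau_r(\theta)\mathrm e(-t\theta)\,d\theta$ is an average of characters.

Choose distinct $\nu_a\in\{1,\dots,r-1\}$ for $a\in\mathcal A$, and define $\chi_a$ by

$$\chi_a(6ra+3r+t)=\sigma_a\tau_r(t)\,\mathrm e(\nu_at^2/r).$$

The numbers $\sigma_a$ have modulus $1$ and will be chosen in Step 4. By (3.9), $|\hat\chi_a|\leqslant\sqrt r$. Let

$$\psi(u)=\frac1{2r^2}\sum_{u-r<s\leqslant u+r}\tau_r(s).$$

Then $0\leqslant\psi\leqslant\psi(0)=1/(2r)$, and $\psi$ is supported in $|u|<2r$. Moreover, $2r^2(\psi(u+1)-\psi(u))$ is a difference of two translates of $\tau_r$.

Put $y_i^a=(\sqrt{\psi(u)}\,\chi_a(i-u))_u$ in $\ell^2(\mathbb Z;\mathbb C)$, regarded as a real Hilbert space. Both $y_i^a$ and $y^a_{i+1}$ vanish unless $i$ lies in window $a$. By (2.1) and (3.9), the increments with $a\ne b$ have modulus at most $r^{-3/2}\leqslant1/(qr)$.

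Parseval's identity gives $\|\sum_ic_iy_i^a\|^2\leqslant\frac12\sum_ic_i^2$ for real $c_i$. As the windows are disjoint, the kernel $\delta_{ij}-\sum_a\langle y_i^a,y_j^a\rangle$ is positive semidefinite. It is thus the Gram matrix of some sequence $(y_i')$. The unit vectors $y_i=(\sum_ay_i^a)\oplus y_i'$ satisfy

$$\langle y_i,y_j\rangle=\delta_{ij}+\sum_{a\ne b}\langle y_i^a,y_j^b\rangle,$$

so their increments are at least $-\Gamma(i,j)/(qr)$.

*Step 4. Conclusion.* By (3.8), the unit vectors

$$w_i=\tfrac1{10}\big(y_i\oplus\sqrt{12}\,v_i\oplus\sqrt{87}\big)$$

have increments at least $-1/N$, where $N=6rq^3$. One real coordinate of $w_i$ is $g(i)/(10\sqrt{2r})$, where $g=\sum_a\mathrm{Re}\,\chi_a$ is supported in $[0,N)$.

Since $\sum_t\tau_r(t)^2\geqslant2r/3$, we can choose each $\sigma_a\in\{1,\sqrt{-1}\}$ so that $\|\hat g\|_2^2\geqslant|\mathcal A|r/3$. Multiplying the $\sigma_a$ by independent random signs preserves this bound. The expected value of $\|\hat g\|_4^4$ is then at most $3(|\mathcal A|r)^2$, and we fix signs for which this upper bound holds.

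Lemma 2.3 gives $K(36q^5,1)\geqslant c|\mathcal A|^{1/2}\geqslant cq/2$. Bertrand's postulate and monotonicity finish the proof. □

We return to the iterations. Call the coefficients of (1.3) *$N$-admissible* if they are real and the following hold.

1. $\alpha_{0,j}=1$ for all $j$.
2. For $i\geqslant N$, $\alpha_{i,j}=\alpha_i\in(0,1)$ does not depend on $j$, and these numbers decrease strictly to $0$ with $\sum\alpha_i=\infty$.
3. The polynomials $W_j(z)=\sum_{i=1}^N(\alpha_{i-1,j}-\alpha_{i,j})z^i$ satisfy $\sum_j\beta_j|W_j(z)|^2\leqslant(1-\alpha_N)^2$ for $|z|=1$.

For (1.2), use the same definition with $\alpha_{i,j}=\alpha_i$ for all $i$. The third condition is automatic for decreasing sequences.

**Theorem 3.4.** *Let $S$ be nonexpansive and $S_i=S^i$. Let $f$, $\lambda$, $\epsilon$ and $\Omega\ne\emptyset$ be as in Lemma 2.2, and let the coefficients be $N$-admissible.*

(i) *Both (1.2) and (1.3) satisfy $\limsup_n\|x_n\|^{1/n}\leqslant3N^{1/4}$.*

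(ii) *If $S$ is linear, then (1.3) is bounded and (1.2) converges strongly to a point of $\Omega$.*

*Proof.* Take $p\in\Omega$ and $n\geqslant N$. Translate $p$ to the origin, and apply (1.4) to the polynomials $W_j(z)/z$ and the points $Su_{n,j}$, or to the single point $Sy_n$. The weights with $i>N$ are positive and have sum $\alpha_N-\alpha_n$. We obtain

$$\|x_{n+1}-p\|\leqslant\big(K-(1-\rho)\alpha_n\big)\|x_n-p\|+\alpha_n\|f(p)-p\|,$$

with $K=3N^{1/4}$ in general and $K=1$ for linear $S$. This gives (i) and the boundedness in (ii).

For (1.2) with linear $S$, the operator $S'=W_0(S)/(1-\alpha_N)$ is nonexpansive and fixes $\mathrm{Fix}(S)$ pointwise. Replace $S_1,\dots,S_N$ by $S'$, and replace $\alpha_1,\dots,\alpha_{N-1}$ by strictly decreasing numbers in $(\alpha_N,1)$. The steps with $n\geqslant N$ do not change. Neither does $\Omega$, because $S^{N+1}x=S^{N+2}x=x$ implies $Sx=x$.

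The modified scheme converges by Lemma 2.2. Each of the common steps has Lipschitz constant at most $1-(1-\rho)\alpha_n$, so the original sequence has the same limit. □

## 4. Examples

We now convert any example for (1.4) into a divergent iteration.

**Example 4.1.** *Let $N\geqslant3$ and $m\geqslant0$, and suppose that $K:=K(\lfloor N/3\rfloor,m+1)\geqslant64$. There are data satisfying the hypotheses of Theorem 3.4, with $0\in\Omega$, for which (1.3) satisfies*

$$\|x_{n+1}\|\geqslant\frac K{60}\|x_n\|>0\qquad\text{for all }n\geqslant N.$$

*For $m=0$, all the coefficients $\alpha_{i,0}$ lie in $(0,1]$.*

*Proof.* By the definition of $K$, there are a nonexpansive $R_0:H\to H$ fixing $0$, points $\xi_0,\dots,\xi_m$ in the unit ball, positive weights $\beta_j$ with sum $1$, and polynomials $P_j$ of degree less than $\lfloor N/3\rfloor$ such that

$$\sum_j\beta_j|P_j|^2\leqslant1\ \text{ on }|z|=1,\qquad v=\sum_j\beta_jP_j(R_0)\xi_j,\qquad\|v\|\geqslant K/2 .$$

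*The coefficients.* Determine $\alpha_{i,j}$ for $i\leqslant N$ from $\alpha_{0,j}=1$ and

$$W_j(z)=\frac z8\big[(1+z)^2+(1-z)^2P_j(z^3)\big].$$

Then $\alpha_N=1/2$, and we put $\alpha_i=N/(2i)$ for $i\geqslant N$. These coefficients are $N$-admissible, since $|1+z|^2+|1-z|^2=4$ on the unit circle. The coefficients of $\sum_j\beta_jP_j$ lie in $[-1,1]$, so summing those of $W_j$ gives $\sum_j\beta_j\alpha_{i,j}\in[3/8,1]$ for $i\leqslant N$.

On $X=H^3$, the mapping $R(\xi,\xi',\xi'')=(R_0\xi'',\xi,\xi')$ is nonexpansive and fixes $0$. Put $\tilde\xi_j=(\xi_j,0,0)$ and

$$b_n=\sum_j\beta_j\sum_{i=1}^n(\alpha_{i-1,j}-\alpha_{i,j})R^{i-1}\tilde\xi_j,\qquad n\geqslant N .$$

The terms containing $P_j$ contribute $(v,-2v,v)/8$. The remaining weights are nonnegative with sum at most $1$. Hence $\|b_n\|\geqslant K/8-1\geqslant K/10>6$.

*The data.* Let $H'=\mathbb R^N\oplus\bigoplus_{n\geqslant N}X_n$, where the $X_n$ are copies of $X$. Let $H_1=H_2=(H')^{m+1}$, and identify $H'$ with the factor of index $0$.

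Take $B=0$, $A_j=I$ and $\lambda=\epsilon=1/2$. Let $B_j$ be the normal cone operator of the subspace on which components $0$ and $j$ agree. For $x_n\in H'$ and $j\geqslant1$, we then have

$$u_{n,j}=\tfrac34x_n+\tfrac14x_n^{(j)},$$

where $x_n^{(j)}$ is the copy of $x_n$ in factor $j$.

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Let $f$ be linear, with $f(e_n)=e_{n+1}/2$ for $n<N$ and $f=0$ on the orthogonal complement of $e_1,\dots,e_{N-1}$.

*The mapping.* Start at $x_1=e_1$, and prescribe $S0=0$ and $Su_{n,j}=0$ for $n<N$. Then $x_n$ is a positive multiple of $e_n$ for $n\leqslant N$.

For $n\geqslant N$, proceed recursively. Put $t_n=\|x_n\|/6$, let $\mathcal B_n$ be the closed ball of radius $t_n$ about $0$ in $X_n$, and prescribe

$$Su_{n,j}=t_n\tilde\xi_j\in X_n,\qquad Sw=t_nR(w/t_n)\quad(w\in\mathcal B_n).$$

Then $x_{n+1}=t_nb_n\in X_n$. This gives the asserted growth and shows that $t_n$ increases.

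It remains to check that the prescriptions are nonexpansive. This is clear for two points of one ball, and for two points that are both sent to $0$. For $n\geqslant N$ and $j\neq j'$,

$$\|u_{n,j}-u_{n,j'}\|=\tfrac{\sqrt2}4\|x_n\|>2t_n .$$

Also $\|u_{n,j}\|>4t_n$, so $u_{n,j}$ is more than $2t_n$ away from $\mathcal B_n$ and, if $n>N$, from $\mathcal B_{n-1}$. In these cases both images have norm at most $t_n$. In every other case, the two points are orthogonal, their images are orthogonal, and neither norm increases. Lemma 2.1 now extends $S$ to $H_1$. □

For $m=0$, scheme (1.3) is exactly (1.2) with $B=B_j=0$. Theorems 3.2–3.4 and Example 4.1 therefore give the following.

**Corollary 4.2.** *Under the hypotheses of Theorem 3.4, the following hold for large $N$.*

(i) *For (1.3) with $m\geqslant\sqrt N$, the supremum of $\limsup_n\|x_n\|^{1/n}$ over all data lies between $N^{1/4}e^{-C(\log N)^{3/4}}$ and $3N^{1/4}$.*

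(ii) *For (1.2), this supremum lies between $cN^{1/5}$ and $3N^{1/4}$. The lower bound is achieved by data satisfying every hypothesis of [16, Theorem 3.1] except the strict decrease of $\alpha_0,\dots,\alpha_N$. The same coefficients give strong convergence for every linear nonexpansive $S$.*
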